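\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ob}{\bar{\Omega}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Broadcast Controllability of Advection-Diffusion-Reaction Systems with One Spare State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the forward equation of a swarm of reflected switching diffusions whose velocities and switching rates are functions of time alone, so that no agent uses its position. The domain is bounded and either $C^{1,1}$ or convex, and the graph of discrete states is strongly connected. We prove that one spare state is necessary and sufficient for approximate controllability. Every target density that leaves one state empty can be approximated in $L^1$, in any time, by a bounded input that does not depend on the initial condition, whereas some smooth positive targets that occupy all the states cannot be approximated. With two or more states, every spatial density is reached exactly by inputs that may be unbounded near the final time, and can be maintained to any accuracy by a periodic input. We then determine the cost of discarding position information. On a convex polytope in $\R^n$, with any fixed number of states greater than one, speed limit $M$ and no limit on the rates, the optimal worst-case Wasserstein error of the spatial distribution is $M^{-1/(n+1)}$, up to a factor $O(\log^3M)$.
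\end{abstract}

\section{Introduction}

Mean-field models describe a robotic swarm by the probability density of a single agent. They are meant for agents that are too small, cheap or numerous to be handled one at a time. A basic question about such a model is which densities can be reached, and the answer depends on what the agents are able to sense.

When the velocity field is an arbitrary function of position and time, the question has been studied on $\R^n$ \cite{daipra}, on the torus \cite{porretta} and, locally around trajectories, for fields supported in a subdomain \cite{duprez}. Our starting point is the work of Elamvazhuthi, Kuiper, Kawski and Berman \cite{ekkb} on agents that diffuse in a bounded domain and switch among finitely many states. They proved that positive $W^{1,\infty}$ target densities are exactly reachable with bounded inputs. Their switching rates depend only on time, but their velocities depend on position.

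An agent that implements such a velocity field has to know where it is. The applications that motivate \cite{ekkb} often exclude this. In \cite{milutinovic,ekb}, all agents receive the same finitely many scalar signals, which are computed by optimal control. Shahrokhi et al.\ used a common input and the walls of the domain to regulate the mean and variance of a swarm \cite{shahrokhi1}, and used wall friction to place finitely many robots \cite{shahrokhi2}. For the Fokker-Planck equation, scalar inputs have been used for stabilization \cite{breiten}, for exact controllability to special solutions in one dimension \cite{alabau}, and for numerical density control \cite{sinigaglia}. In those three works the input multiplies a position-dependent field.

In this paper, we remove the dependence on position from the model of \cite{ekkb}, and we call the resulting inputs \emph{broadcasts}. A broadcast commutes with translations until an agent meets the boundary, which is frictionless. To our knowledge, no controllability theorem for general target densities was available in this setting. Throughout, the domain is bounded and either $C^{1,1}$ or convex, and the graph of states is strongly connected.

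Our first contribution is that one spare state can replace position feedback. Every target that leaves one state empty is approximately reachable in any time,  with a velocity applied in that state only (Theorem \ref{thm:main}). If the occupied states are connected to the spare one without passing through each other, then the target is reached exactly. In particular, a swarm with two states can be given any spatial density in $L^1$. No positivity or regularity is required, and the input does not depend on the initial distribution. In contrast to \cite{ekkb}, the inputs that give exact controllability are unbounded near the final time. The spare state cannot be dispensed with, for any domain in our class and any number of states (Theorem \ref{thm:neg}).

Our second contribution is the exponent that governs the cost. Suppose that speeds are limited to $M$. Position feedback achieves a Wasserstein error $O(1/M)$ when enough time is allowed. We show that two states achieve $O(M^{-1/(n+1)})$ on every bounded convex domain. On a convex polytope, no fixed number of states, no switching rates and no time horizon improve this exponent (Theorem \ref{thm:rate}). Finally, under the graph condition used for exact controllability, a periodic broadcast brings every initial distribution, at any prescribed exponential rate, into any prescribed neighborhood of the target (Theorem \ref{thm:stab}).

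Several ideas in the proofs come from other areas. Merging two particles by making one pursue the other was used on grids in \cite{mahadev}. The passage from pairs of points to measures follows the theory of proximal actions \cite[Ch.~VI]{margulis}. The use of a harmonic series to obtain exactness has a counterpart in \cite{ekkb}. The lower bound combines coupling by change of measure \cite{atw}, Lindeberg's replacement method, covering by moment matching as in \cite{daskalakis}, and the dyadic Gaussian noise familiar from differential privacy \cite{dwork}.

Section \ref{sec:not} fixes the notation and the facts that we quote, and Section \ref{sec:prob} states the problems. Section \ref{sec:ctrl} treats controllability and its cost. Section \ref{sec:stab} treats stabilization, and Section \ref{sec:conc} concludes.

\section{NOTATION}\label{sec:not}

The set $\Omega\subset\R^n$ is open, bounded and connected, and it is either $C^{1,1}$ or convex. We write $\nn$ for an outward unit normal. At a corner of a convex domain, this means any unit vector of the normal cone. The open ball with center $x$ and radius $r$ is $B(x,r)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

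The directed graph $\mathcal G=(\V,\mathcal E)$ has vertices $\V=\{1,\dots,N\}$ and no loops, and it is strongly connected. A \emph{law} is a probability measure $\mu=(\mu_1,\dots,\mu_N)$ on $\Ob\times\V$. We identify a law with its density when it has one. The total variation norm $\|\cdot\|$ is normalized to equal the $L^1$ norm on densities. We denote by $W_1$ the Wasserstein distance on $\Ob$, and also on $\Ob\times\V$ with the metric $|x-x'|+\mathbf 1_{k\ne k'}$. It metrizes weak convergence, for which the set of laws is compact.

\begin{definition}
Let $x\in\Ob$, and let $w$ be a continuous path in $\R^n$ with $w(0)=0$. The \textbf{reflected path} $z=\Gamma(x,w)$ is the continuous path in $\Ob$ such that
\begin{equation}\label{eq:sk}
z(t)=x+w(t)-\int_0^t\nn\,d\psi .
\end{equation}
Here $\psi$ is continuous and nondecreasing, it increases only when $z\in\partial\Omega$, and $\nn$ is a normal at $z$.
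\end{definition}

We use the following known facts.
\begin{enumerate}
\item[(F1)] The reflected path exists, is unique, and depends continuously on $(x,w)$ in the uniform topology \cite{tanaka,saisho}.
\item[(F2)] If $w$ is Lipschitz, then so are $z$ and $\psi$ \cite{thibault}.
\item[(F3)] If $\Ob$ is a convex polytope, then
\[
\sup|\Gamma(x,w)-\Gamma(x,w')|\le C\sup|w-w'|,
\]
where $C$ depends only on $\Omega$ \cite{dupuis}.
\item[(F4)] The Neumann heat semigroup is strongly continuous on $L^1(\Omega)$, and at positive times its kernel is continuous on $\Ob\times\Ob$ \cite{bass}.
\end{enumerate}
If $z(t)\in\partial\Omega$ and $z$ is differentiable at $t$, then $\dot z(t)\cdot\nn=0$, because $z$ lies in $\Ob$ both before and after $t$. Hence, for Lipschitz $w$ and almost every $t$,
\begin{equation}\label{eq:orth}
|\dot z|^2+\dot\psi^2=|\dot w|^2,\qquad
\dot\psi=\dot w\cdot\nn\ \text{ if }z\in\partial\Omega .
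\end{equation}

\begin{definition}
A set $\I\subset\V\setminus\{1\}$ is \textbf{directly served} if, for each $k\in\I$, there are directed paths from $1$ to $k$ and from $k$ to $1$ with no intermediate vertex in $\I$.
\end{definition}

Every singleton $\{k\}$ with $k\neq1$ is directly served. If state $1$ is joined to each other state in both directions, then every $\I\subset\V\setminus\{1\}$ is directly served.

\section{PROBLEM FORMULATION}\label{sec:prob}

A \emph{broadcast} on an interval $[0,t_f]$ consists of bounded measurable functions $\vv_k(t)\in\R^n$, $k\in\V$, and $u_e(t)\ge0$, $e\in\mathcal E$. The state $Y(t)$ of an agent is a Markov chain that crosses the edge $e$ at rate $u_e(t)$. Its position is $Z=\Gamma(Z(0),w)$, where
\begin{equation}\label{eq:sde}
w(t)=\int_0^t\vv_{Y(s)}(s)\,ds+\int_0^t\sqrt{2D_{Y(s)}}\,d\mathbf W(s).
\end{equation}
The constants $D_k$ are positive, and the Wiener process $\mathbf W$ is independent of $Y$ and $Z(0)$. We call the second integral the \emph{noise}. Given $Y$, it is a Wiener process run with the clock $\int_0^t2D_Y$.

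Let $\mu(t)$ be the law of $(Z(t),Y(t))$. For $t>0$ it has a density $\mathbf y$, which is a weak solution of
\begin{align}
(y_k)_t&=D_k\Delta y_k-\vv_k(t)\cdot\nabla y_k\nonumber\\
&\quad+\sum_{(l,k)\in\mathcal E}u_{(l,k)}(t)y_l-\sum_{(k,l)\in\mathcal E}u_{(k,l)}(t)y_k,\label{eq:pde}\\
0&=\nn\cdot(D_k\nabla y_k-\vv_k(t)y_k)\quad\text{on }\partial\Omega.\nonumber
\end{align}
This is the system of \cite{ekkb} with spatially constant velocities. By its solution we always mean $\mu(t)$. The map $\mu(0)\mapsto\mu(t)$ is a Markov operator, so it does not increase $\|\cdot\|$. When all inputs vanish, we denote it by $\mathcal S(t)$.

\begin{problem}\label{p1}
Determine the sets of states $\I$ for which every target density supported on $\Omega\times\I$ can be approximated by solutions of \eqref{eq:pde}. Determine also when the spatial density $\sum_ky_k$ can be assigned arbitrarily.
\end{problem}

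\begin{problem}\label{p2}
Fix $t_f>0$. Determine the decay, as $M\to\infty$, of
\[
\mathrm{err}(M)=\sup_{\mu(0),\,\nu}\ \inf\ W_1\Big(\sum_k\mu_k(t_f),\nu\Big).
\]
Here $\nu$ is a probability measure on $\Ob$, and the infimum is over all broadcasts with $|\vv_k(t)|\le M$ for all $k$ and $t$.
\end{problem}

\begin{problem}\label{p3}
Find a periodic broadcast that drives every solution into a given neighborhood of a target density and keeps it there.
\end{problem}

\section{Controllability Analysis}\label{sec:ctrl}

\subsection{Gathering by a Common Motion}

We begin with agents that are free of noise. A \emph{move} is a Lipschitz path $w$ on a compact interval starting at time $0$, with $w(0)=0$. It defines the map that sends $x$ to the endpoint of $\Gamma(x,w)$. This map does not depend on the parametrization of $w$. The maps so obtained form a semigroup $\mathcal F$ of continuous self-maps of $\Ob$. No reflection occurs if $x+w$ stays in $\Ob$, so $\mathcal F$ can send any point to any other.

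Every element of $\mathcal F$ is homotopic to the identity. On an annulus, for example, no move can bring all of $\Ob$ close to one point. We will show that almost all of the mass can nevertheless be gathered.

\begin{lemma}\label{lem:two}
For all $x,x'\in\Ob$, we have $\inf_{\Phi\in\mathcal F}|\Phi(x)-\Phi(x')|=0$.
\end{lemma}
\begin{proof}
Let $\gamma_0$ be a Lipschitz path in $\Ob$ from $x_0=x$ to $x_1=x'$. Suppose that $\gamma_j$ is a path in $\Ob$ from $x_j$ to $x_{j+1}$, of length $\ell_j$ and parametrized by arclength. Apply the move $\gamma_j-x_j$. It takes $x_j$ to $x_{j+1}$. It takes $x_{j+1}$, along a reflected path $\gamma_{j+1}$, to a point $x_{j+2}$. Thus the first $j$ moves take $(x,x')$ to $(x_j,x_{j+1})$.

Let $\psi$ be the reflection term of $\gamma_{j+1}$. By \eqref{eq:orth},
\[
\ell_{j+1}=\int_0^{\ell_j}\sqrt{1-\dot\psi^2}\,dt\le\ell_j-\frac12\int_0^{\ell_j}\dot\psi^2dt .
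\]
Set $h_j=x_{j+1}-x_j$. From \eqref{eq:sk} and the Cauchy-Schwarz inequality,
\[
|h_{j+1}-h_j|\le\int_0^{\ell_j}\dot\psi\,dt\le\sqrt{2\ell_0(\ell_j-\ell_{j+1})}.
\]
The right-hand side tends to zero, since the lengths are nonincreasing. For fixed $m$, it follows that $x_{j+m}-x_j=mh_j+o(1)$. Therefore $\limsup_j|h_j|\le\operatorname{diam}(\Omega)/m$ for every $m$, and $h_j\to0$.
\end{proof}

\begin{lemma}\label{lem:ball}
There are an open ball $B\subset\Omega$ and maps $\Phi_j\in\mathcal F$ such that $\operatorname{diam}\Phi_j(B)\to0$.
\end{lemma}
\begin{proof}
First let $\Omega$ be convex. Let $p$ be a point of $\Ob$ farthest from the origin, and put $\ee=p/|p|$. Expanding $|x|^2\le|p|^2$ gives
\begin{equation}\label{eq:far}
2\ee\cdot(x-p)\le-|x-p|^2/|p|,\qquad x\in\Ob .
\end{equation}
By convexity, reflection does not increase the distance to $p$. Under the move $w(t)=t\ee$, we thus have $\frac{d}{dt}|z-p|^2\le-|z-p|^2/|p|$. This proves the claim.

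Now let $\Omega$ be $C^{1,1}$. Let $\ee_1,\dots,\ee_n$ be the standard basis, and let $p_i$ maximize $\ee_i\cdot x$ on $\Ob$. The normal at $p_i$ is $\ee_i$, and there is a ball $B_i\subset\Omega$ tangent to the boundary at $p_i$. Fix paths in $\Omega$ joining the centers of these balls. For small $\rho$, any ball of radius $\rho$ inside some $B_i$ can then be translated, without reflection, onto any other such ball.

Suppose that a set lies in $B(p_i-\rho\ee_i,\rho)$. Apply the straight move $2\rho\ee_i$, followed by the straight move $-2\rho\ee_i$. By \eqref{eq:orth}, all trajectories stay within $6\rho$ of $p_i$. The boundary points $x$ in that region satisfy
\[
|\nn-\ee_i|\le C\rho,\qquad -C\rho^2\le\ee_i\cdot(x-p_i)\le0 .
\]
During the first move, every trajectory meets the boundary, and after its last contact it travels in the direction $\ee_i$. Its $i$th coordinate therefore ends within $C\rho^2$ of that of $p_i$. The increase of $\psi$ is at most $2\rho$, so the other coordinates change by at most $C\rho^2$. The second move causes no reflection, by \eqref{eq:orth}.

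Up to a translation and an error $C\rho^2$, the set has thus been projected along $\ee_i$. It now lies in $B(p_i-2\rho\ee_i,2\rho)\subset B_i$. Perform this operation for $i=1,\dots,n$, with translations in between and with radii $\rho,2\rho,\dots,2^{n-1}\rho$. The final image has diameter at most $C\rho^2$, which is less than $\rho/2$ for all small $\rho$. Translate it to the center of $B_n$ and repeat.
\end{proof}

\begin{proposition}\label{prop:gather}
For every $x_*\in\Ob$,
\[
\inf_{\Phi\in\mathcal F}\int_\Omega|\Phi(x)-x_*|\,dx=0 .
\]
\end{proposition}
\begin{proof}
Let $\mathcal O$ be the weak closure of the set of images of normalized Lebesgue measure under $\mathcal F$. It is compact and invariant under $\mathcal F$. The function $(\nu,x)\mapsto\nu(\{x\})$ is upper semicontinuous on $\mathcal O\times\Ob$. Let it attain its maximum $m$ at $(\nu,x)$.

Suppose that $m<1$, and choose $x'$ in the support of $\nu-m\delta_x$. By Lemma \ref{lem:two} and compactness, the images of $x$ and $x'$ under some sequence in $\mathcal F$ converge to a common point. A further move takes that point into the ball $B$ of Lemma \ref{lem:ball}. By continuity, some $\Phi\in\mathcal F$ maps both $x$ and $x'$ into $B$. Since $\Phi^{-1}(B)$ is open, its $\nu$-measure exceeds $m$. Any weak limit point of the images of $\nu$ under $\Phi_j\circ\Phi$ then has an atom of mass greater than $m$, a contradiction.

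Hence $\mathcal O$ contains a Dirac mass, and one more move shows that $\delta_{x_*}\in\mathcal O$.
\end{proof}

\subsection{Controllability of System \eqref{eq:pde} with a Spare State}

In this subsection $N\ge2$, state $1$ is the spare state, and $\vv_k=0$ for $k\ne1$. The next lemma constructs a cycle in which a fraction $\theta$ of the agents is recalled to state $1$, gathered, and distributed again.

\begin{lemma}\label{lem:cycle}
Let $\ff$ be a probability density on $\Omega\times\V$ with $f_1=0$, and let $\I=\{k:f_k\ne0\}$. Let $\eta>0$. Suppose either that $\theta=1$, or that $0<\theta<1$ and $\I$ is directly served. Then, for every sufficiently small $\tau>0$, there is a broadcast on $[0,\tau]$ such that, for all initial laws and all $t\in[0,\tau]$,
\begin{align}
\|\mu(\tau)-\ff\|&\le(1-\theta)\|\mu(0)-\ff\|+\eta,\label{eq:c1}\\
\|\mu(t)-\ff\|&\le\|\mu(0)-\ff\|+2\theta+\eta.\label{eq:c2}
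\end{align}
\end{lemma}
\begin{proof}
Take $\tau$ so small that $\|\mathcal S(t)\ff-\ff\|\le\eta/3$ for $t\le\tau$, and set $s=\tau/3$. By (F4), there is a constant $C_s$ such that, for $t\geq s$, the operator $\mathcal S(t)$ maps every law into the set $\mathcal D$ of densities bounded by $C_s$. Also by (F4), $\mathcal S(s)$ is uniformly continuous from $W_1$ to $\|\cdot\|$.

\emph{Step 1: Programs.} A \emph{program} is a finite list of instantaneous instructions of two kinds. The first applies a move to the agents in state $1$. The second, for an edge $(k,l)$ and $p\in[0,1]$, transfers each agent in state $k$ to state $l$ with probability $p$. A program defines a weakly continuous Markov operator $\mathcal K$.

We execute a program by giving each instruction a time $\delta$. A move $w$, parametrized on $[0,1]$, uses $\vv_1(t)=\delta^{-1}\dot w(t/\delta)$. A transfer uses the constant rate
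\[
u_{(k,l)}=-\delta^{-1}\log\big(1-\min\{p,1-\delta\}\big).
\]
All other inputs are zero. Call the resulting operator $\mathcal K_\delta$. As $\delta\to0$, the transfer probabilities converge and the noise tends uniformly to zero in probability. After rescaling time, (F1) shows that $\mathcal K_\delta\mu\to\mathcal K\mu$ weakly for every point mass $\mu$. By dominated convergence,
\begin{equation}\label{eq:exec}
\sup_{\mu\in\mathcal D}W_1(\mathcal K_\delta\mu,\mathcal K\mu)\to0 .
\end{equation}

To \emph{send} a fraction $p$ along a simple path means to transfer with probability $p$ along its first edge, and then with probability one along each later edge. If the intermediate states are initially empty, only the two ends of the path are affected.

\emph{Step 2: Recall.} Let $\mathcal J=\{1\}$ if $\theta=1$, and $\mathcal J=\I\cup\{1\}$ otherwise. Empty the states outside $\mathcal J$, in order of decreasing graph distance to $\mathcal J$, each along an edge that reduces this distance. Let $\tilde\mu$ be the law that results from $\mu$. If $\theta<1$, next send a fraction $\theta$ of each state of $\I$ to state $1$, along a path with no intermediate vertex in $\I$. For $\mu\in\mathcal D$, state $1$ now has a density bounded by $NC_s$.

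\emph{Step 3: Gathering and distribution.} Approximate $\ff$ in $W_1$ by $\sum_{j=1}^Jm_j\delta_{(x_j,k_j)}$, with $m_j>0$ and $k_j\in\I$. Suppose for the moment that the mass in state $1$ is located at $x_1$. For $j=1,\dots,J$, move it to $x_j$ and send the fraction $m_j/(m_j+\dots+m_J)$ to state $k_j$.

If $\theta<1$, use paths with no intermediate vertex in $\I$. If $\theta=1$, list the atoms in order of nonincreasing graph distance from $1$ to $k_j$, and use shortest paths. In both cases the intermediate states are empty. The mass from state $1$ is therefore distributed exactly in proportion to the $m_j$.

Between the recall and the distribution, insert a move from Proposition \ref{prop:gather} with $x_*=x_1$. Because of the density bound in Step 2, its accuracy is uniform over $\mathcal D$. We conclude that the program can be chosen to make $\sup_{\mu\in\mathcal D}W_1(\mathcal K\mu,\mathcal R\mu)$ arbitrarily small, where
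\[
\mathcal R\mu=(1-\theta)\big(\tilde\mu|_{\I}+\tilde\mu_1(\Ob)\ff\big)+\theta\ff .
\]
If $\theta<1$, the Markov operator $\mu\mapsto\tilde\mu$ fixes $\ff$, and so
\begin{align}
\|\mathcal R\mu-\ff\|&\le(1-\theta)\big(\|\tilde\mu|_{\I}-\ff\|+\tilde\mu_1(\Ob)\big)\nonumber\\
&\le(1-\theta)\|\mu-\ff\|.\label{eq:R}
\end{align}
This bound is trivial if $\theta=1$.

\emph{Step 4: The broadcast.} Set all inputs to zero for a time $s'\ge s$, execute the program, and set them to zero again for the time $s$. Here $s'$ makes the total duration equal to $\tau$. Choose first the program and then $\delta$. By \eqref{eq:exec} and the uniform continuity of $\mathcal S(s)$, we can arrange that
\[
\|\mu(\tau)-\mathcal S(s)\mathcal R\mathcal S(s')\mu(0)\|\le\eta/3
\]
for every initial law. Together with \eqref{eq:R} and the choice of $\tau$, this gives \eqref{eq:c1}.

Inequality \eqref{eq:c2} is trivial if $\theta=1$. If $\theta<1$, an agent that starts in $\I$ never switches with probability at least $1-\theta$, and in that event it diffuses freely. The solution $\mu^{\ff}$ that starts from $\ff$ thus satisfies $\mu^{\ff}(t)\ge(1-\theta)\mathcal S(t)\ff$. Hence $\|\mu^{\ff}(t)-\ff\|\le2\theta+\eta$. Since $\|\mu(t)-\mu^{\ff}(t)\|\le\|\mu(0)-\ff\|$, we obtain \eqref{eq:c2}.
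\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega$ be $C^{1,1}$ or convex, and let $t_f>0$. Let $\ff\in L^1(\Omega)^N$ be a probability density with $f_1=0$. In both statements below, $\vv_k=0$ for $k\ne1$.
\begin{enumerate}
\item[(i)] For every $\eps>0$, there is a broadcast such that $\|\mu(t_f)-\ff\|\le\eps$ for every initial law.
\item[(ii)] If $\{k:f_k\ne0\}$ is directly served, then there are inputs, bounded on $[0,t]$ for each $t<t_f$, such that
\[
\lim_{t\uparrow t_f}\ \sup_{\mu(0)}\|\mu(t)-\ff\|=0 .
\]
Thus every solution extends to $t_f$ by continuity in $L^1$, with the value $\ff$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), apply Lemma \ref{lem:cycle} with $\theta=1$ on a short final interval.

For (ii), apply the lemma for each $j\ge1$ with $\theta_j=1/(j+1)$, $\eta_j=2^{-j}\theta_j$ and some $\tau_j\le2^{-j}t_f$. Keep the inputs at zero for the time $t_f-\sum_j\tau_j$, and then run the cycles in order. Let $d_j$ be the distance from $\ff$ after $j$ cycles. By \eqref{eq:c1},
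\[
(j+1)d_j\le j\,d_{j-1}+2^{-j}.
\]
Since $d_0\le2$, we get $d_j\le3/(j+1)$. By \eqref{eq:c2}, the distance during the $j$th cycle is at most $3/j+2\theta_j+\eta_j$, which tends to zero.
\end{proof}

Statement (ii) concerns the density. We do not claim that individual trajectories converge at $t_f$. For this class of targets the inputs cannot remain bounded: by Girsanov's theorem, bounded velocities leave positive mass in every open subset of $\Omega$.

\subsection{Necessity of the Spare State}

We now allow velocities in all the states. The target constructed below obstructs each thing that a broadcast might have done just before the final time.

\begin{theorem}\label{thm:neg}
Let $\Omega$ be $C^{1,1}$ or convex, and let $N\ge1$ and $t_0>0$. There are a smooth, strictly positive probability density $\ff$ on $\Ob\times\V$ and a constant $c>0$ such that $W_1(\mu(t),\ff)\ge c$ for every initial law, every broadcast and every $t\ge t_0$.
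\end{theorem}
\begin{proof}
Smooth positive densities are weakly dense, so it suffices to prove the inequality with some law $\nu$ in place of $\ff$.

Call $p\in\partial\Omega$ a \emph{pin} if it has a unique normal $\ee$ and maximizes $\ee\cdot x$ on $\Ob$. For every vector $U\ne0$, there is a pin with $\ee\cdot U<0$. For a $C^{1,1}$ domain, take a minimizer of $U\cdot x$. For a convex domain, almost every boundary point is a pin, and the claim follows from
\[
\int_{\partial\Omega}\nn\cdot U=0,\qquad\int_{\partial\Omega}(x\cdot U)(\nn\cdot U)=|\Omega||U|^2 .
\]
By compactness of the unit sphere, there are pins $p_1,\dots,p_q$, with normals $\ee_1,\dots,\ee_q$, and $\kappa\in(0,1]$ such that $\min_i\ee_i\cdot U\le-\kappa|U|$ for all $U$.

Choose distinct points $z_1,\dots,z_N\in\Omega$. Take $R\in(0,1)$ so small that the balls $B(z_k,R)$ are disjoint subsets of $\Omega$, and that $\ee_i\cdot\nn\ge1/2$ on $\partial\Omega\cap B(p_i,R)$. Let $\nu$ give mass $m=1/(N(q+1))$ to each of the points $(p_i,k)$ and $(z_k,k)$. Set
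\[
r=R/20,\qquad\rho=\kappa r/3,\qquad\theta=m/8 .
\]
Choose $s_0\in(0,t_0]$ so that, given $Y$, the noise oscillates by more than $\rho$ on an interval of length $s_0$ with probability at most $m/8$. Finally, choose $\rho'\in(0,\rho]$ so that each $\sqrt{2D_k}\,\mathbf W(s_0)$ lies in any given ball of radius $\rho'$ with probability less than $m/4$.

Fix a broadcast and $t\ge t_0$. We may assume that $W_1(\mu(t),\nu)\le m\rho'/2$. Then $\mu_k(t)(B(x,\rho'))\ge m/2$ for each atom $(x,k)$ of $\nu$. Put $U_k(s)=\int_s^t\vv_k$. Let $\sigma$ be the largest $s<t$ at which one of the following equalities holds:
\[
\max_k|U_k(s)|=r,\qquad t-s=s_0,\qquad\sum_e\int_s^tu_e=\theta .
\]
Let $G$ be the event that, on $[\sigma,t]$, the agent does not switch and the noise oscillates by at most $\rho$. Its probability is at least $1-m/4$. For each atom $(x,k)$, the event
\[
G_{x,k}=G\cap\{Y(t)=k,\ |Z(t)-x|<\rho'\}
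\]
therefore has probability at least $m/4$. Following a trajectory in $G_{z_k,k}$ backward from time $t$, we see that it stays within $2\rho+r\le2r$ of $z_k$ on $[\sigma,t]$. In particular, it is not reflected.

\textbf{Case 1.} $|U_k(\sigma)|=r$ for some $k$. Choose $i$ with $\ee_i\cdot U_k(\sigma)\le-3\rho$, and take a trajectory in $G_{p_i,k}$. If $s\geq\sigma$ and $Z$ lies in $B(p_i,R)$ on $(s,t]$, then \eqref{eq:sk} gives
\begin{align}
0&\ge\ee_i\cdot(Z(s)-p_i)\nonumber\\
&\ge-2\rho-\ee_i\cdot U_k(s)+\tfrac12\big(\psi(t)-\psi(s)\big).\label{eq:pin}
\end{align}
Hence $\psi(t)-\psi(s)\le4r$, and so $|Z(s)-p_i|\le6r<R$. By continuity, \eqref{eq:pin} holds down to $s=\sigma$. It then gives $\ee_i\cdot U_k(\sigma)\ge-2\rho$, a contradiction.

\textbf{Case 2.} $t-\sigma=s_0$. On $G_{z_1,1}$, the point
\[
Z(\sigma)+U_1(\sigma)+\sqrt{2D_1}\big(\mathbf W(t)-\mathbf W(\sigma)\big)
\]
lies in $B(z_1,\rho')$. The increment of $\mathbf W$ is independent of $Z(\sigma)$, so this has probability less than $m/4$. We again have a contradiction.

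\textbf{Case 3.} $\sum_e\int_\sigma^tu_e=\theta$. Some edge $(k,l)$ satisfies $\int_\sigma^tu_{(k,l)}\ge\theta/N^2$. With probability at least $m/4$, the agent is in state $k$ and within $2r$ of $z_k$ at time $\sigma$. Given this, with probability at least $\theta\exp(-\theta)/(2N^2)$ it switches exactly once, along $(k,l)$, and its noise oscillates by at most $\rho$. It then moves by at most $4r+\rho$, and ends in $B(z_k,R/2)\times\{l\}$. This set is at distance at least $R/2$ from the support of $\nu$. Therefore
\[
W_1(\mu(t),\nu)\ge\frac{Rm\theta\exp(-\theta)}{16N^2},
\]
which completes the proof.
\end{proof}

Since any state can be labeled $1$, Theorems \ref{thm:main} and \ref{thm:neg} solve Problem \ref{p1}.

\begin{corollary}
Let $\Omega$ be $C^{1,1}$ or convex, and fix an initial law and $t_f>0$. All densities supported on $\Omega\times\I$ are approximately reachable in $L^1$ if and only if $\I\ne\V$. All spatial densities are exactly reachable, in the sense of Theorem \ref{thm:main}(ii), if and only if $N\ge2$.
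\end{corollary}

For the second assertion when $N\geq2$, place the whole target in state $2$.

\subsection{Optimal Accuracy Under a Speed Limit}

We turn to Problem \ref{p2}. Diffusion erases features of size $\eps$ in a time of order $\eps^2$. A tour of the domain at resolution $\eps$ has length of order $\eps^{1-n}$. This suggests the speed $\eps^{-(n+1)}$.

\begin{proposition}\label{prop:up}
If $\Omega$ is convex and $N\ge2$, then $\mathrm{err}(M)\le CM^{-1/(n+1)}$ for all large $M$.
\end{proposition}
\begin{proof}
Set $\eps=M^{-1/(n+1)}$. During $[0,t_f/3]$, bring all but a fraction $\eps$ of the agents to state $1$. The others contribute at most $C\eps$ to the error, and we ignore them. Next apply $\vv_1=M\ee$, with $p$ and $\ee$ as in \eqref{eq:far}, for a time of at least $t_f/3$. It\^o's formula and convexity give
\[
\frac{d}{dt}\E|Z-p|^2\le-\frac{M}{|p|}\E|Z-p|^2+2nD_1 .
\]
At the end of this phase, $\E|Z-p|^2\le C/M\le C\eps^2$.

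Take a maximal $\eps$-separated subset of $\Ob$ that contains $p$. It has at most $C\eps^{-n}$ points $x_j$, and $\nu$ is within $\eps$ of some $\sum_jm_j\delta_{x_j}$. The graph that joins points at distance less than $2\eps$ is connected. Traversing a spanning tree gives a polygonal path in $\Ob$, of length at most $C\eps^{1-n}$, that starts at $p$ and visits every $x_j$.

In the last phase, let $\vv_1$ follow this path at speed $M$, with a pause at each $x_j$. Let the pauses last $\eps^2$ in total. During the pause at $x_j$, transfer the mass $(1-\eps)m_j$ along a fixed edge $(1,k)$, where $\vv_k=0$. This phase takes a time of at most $C\eps^2$, and we schedule it to end at $t_f$.

The nominal position $\hat Z=p+\int\vv_Y$, with the integral taken from the start of this phase, stays in $\Ob$. By It\^o's formula and convexity, $\E|Z-\hat Z|^2$ grows at a rate of at most $2n\max_kD_k$. It is therefore at most $C\eps^2$ at time $t_f$. The law of $\hat Z(t_f)$ is within $C\eps$ of $\nu$, and the result follows.
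\end{proof}

This construction serves one location at a time. Other broadcasts can do much more in parallel. Repeated switching can double the number of clusters at each step, and the walls can reshape whole clouds at once. To exclude any gain in the exponent, we count the distinguishable outcomes of all broadcasts.

For probability measures on $\Ob$, let
\[
d_\eps(\nu,\nu')=\sup_\phi\Big|\int\phi\,d(\nu-\nu')\Big| ,
\]
where $\phi:\Ob\to[0,1]$ has Lipschitz constant at most $1/\eps$. Then $d_\eps\le W_1/\eps$. The first lemma shows that the distant past matters only at a coarse resolution.

\begin{lemma}\label{lem:forget}
Let $\Omega$ be convex and let $D_*=\min_kD_k$. For every broadcast, every $k\in\V$ and every measurable $\phi:\Ob\to[0,1]$, the function
\[
x\mapsto\E[\phi(Z(s))\mid Z(0)=x,\ Y(0)=k]
\]
has Lipschitz constant at most $(8D_*s)^{-1/2}$.
\end{lemma}
\begin{proof}
Condition on $Y$. Let $Z$ start at $x$. Let $Z'$ start at $x'$, with the same noise and the additional drift $(Z-Z')/(s-t)$ for $t<s$. By convexity,
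\[
d|Z-Z'|^2\le-\frac{2|Z-Z'|^2}{s-t}\,dt .
\]
Thus $|Z-Z'|\le|x-x'|(s-t)/s$. The two paths meet at time $s$, and the added drift is bounded by $|x-x'|/s$. By Girsanov's theorem, the law of $Z'$ has relative entropy at most $|x-x'|^2/(4D_*s)$ with respect to the unmodified process started at $x'$. Pinsker's inequality gives the claim.
\end{proof}

The final position is a nonsmooth function of the whole driving path. The second lemma makes any such function analytic in each increment, at a logarithmic cost in the supremum norm.

\begin{lemma}\label{lem:tree}
Fix $d\ge1$ and $h>0$. For each $J=2^L$, there are a Gaussian vector $G\in(\R^d)^J$ and a number $0<\lambda\le C(d,h)(L+1)^{3/2}$ with the following properties. First, $\mathbb P(\max_j|G_j|>h)\le1/64$. Second, for measurable $F:(\R^d)^J\to[0,1]$, define
\[
\tilde F(\xi_1,\dots,\xi_J)=\E F\big((\xi_1+\dots+\xi_j+G_j)_{j\le J}\big).
\]
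As a function of any one $\xi_j$, with the others fixed, $\tilde F$ is a power series $\sum_\alpha c_\alpha(\lambda\xi_j)^\alpha$ over multi-indices $\alpha$, with $|c_\alpha|\le1$.
\end{lemma}
\begin{proof}
To each dyadic interval $I\subset\{1,\dots,J\}$, attach an independent centered Gaussian vector $g_I$ whose covariance is $a^2$ times the identity. Set $G_j=\sum_{I\ni j}g_I$. Each coordinate of $G_j$ has variance $a^2(L+1)$. A union bound gives the first property with $a=c(d,h)/(L+1)$. Put $\lambda=\sqrt{L+1}/a$.

The set $\{j,\dots,J\}$ is a disjoint union of $m\le L+1$ dyadic intervals. Changing $\xi_j$ from $0$ to $\xi$ is equivalent to shifting the corresponding $m$ vectors $g_I$ by $\xi$. Let $\chi$ be their sum divided by $a\sqrt m$, which is a standard Gaussian vector. With $\zeta=\sqrt m\,\xi/a$, the likelihood ratio of the shift is
\[
\exp\big(\zeta\cdot\chi-|\zeta|^2/2\big)=\sum_\alpha\frac{\zeta^\alpha}{\alpha!}H_\alpha(\chi).
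\]
The Hermite polynomials satisfy $\E H_\alpha(\chi)^2=\alpha!$. Multiply by $F$, evaluated with $\xi_j=0$, and take expectations. The coefficient of $\zeta^\alpha$ has absolute value at most one, and $\sqrt m/a\le\lambda$.
\end{proof}

\begin{proposition}\label{prop:low}
Let $\Ob$ be a convex polytope and let $t_0>0$. For every sufficiently large $M$, there is a probability measure $\nu$ on $\Ob$ such that
\[
W_1\Big(\sum_k\mu_k(t),\nu\Big)\ge\frac{M^{-1/(n+1)}}{16\log^3M}
\]
for every initial law, every $t\ge t_0$ and every broadcast with $|\vv_k|\le M$ for all $k$.
\end{proposition}
\begin{proof}
Put $\Lambda=\log M$ and $\eps=M^{-1/(n+1)}\Lambda^{-3}$. Constants depend only on $\Omega$, $N$ and the $D_k$.

\emph{Step 1: Many targets.} Choose $K\ge c\eps^{-n}$ pairs of points of $\Omega$, with all $2K$ points at mutual distance at least $\eps$. Selecting one point from each pair defines a uniform probability measure. By the Gilbert-Varshamov bound, there are at least $\exp(K/8)$ selections of which any two differ in at least $K/4$ pairs. For two such measures, the function $\phi=\min\{1,\operatorname{dist}(\cdot,\operatorname{supp}\nu)/\eps\}$ shows that $d_\eps(\nu,\nu')\ge1/4$.

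We will cover all reachable spatial distributions by fewer than $\exp(K/8)$ sets of $d_\eps$-diameter at most $1/8$. Each such set is at distance less than $1/16$ from at most one target. Some target is then at distance at least $1/16$ from all of them, which proves the proposition.

\emph{Step 2: The earlier history.} Let $s=A^2\eps^2$, where $A\ge1$ is a constant to be chosen. For large $M$ we have $s<t_0$. By the Markov property, we may replace $[t-s,t]$ by $[0,s]$, with an arbitrary initial law. Let $\phi$ be any test function in the definition of $d_\eps$.

By Lemma \ref{lem:forget}, we can divide $\Ob\times\V$ into at most $C(A\eps)^{-n}$ cells, on each of which $\E\phi(Z(s))$ varies by at most $1/64$ as a function of the starting point. The cells depend neither on $\phi$ nor on the broadcast. The probability simplex in $\R^m$ can be divided into $C^m$ sets of $\ell^1$-diameter at most $1/64$.

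The initial laws therefore fall into at most $\exp(C(A\eps)^{-n})$ classes. Within a class, and for a fixed broadcast, $\E\phi(Z(s))$ varies by at most $1/32$. Fix $A$ so that there are at most $\exp(K/16)$ classes.

\emph{Step 3: Discretization and smoothing.} Define a path in $\R^{n+1}$ by
\[
X(t)=\Big(\eps^{-1}\!\int_0^t\vv_Y,\ \ \eps^{-2}\!\int_0^t2D_Y\Big)=(X'(t),X''(t)).
\]
Given $Y$, the path \eqref{eq:sde} has the law of $\eps X'+\eps\beta(X'')$, where $\beta$ is an independent two-sided Wiener process in $\R^n$. The clock $X''$ stays in the fixed interval $[0,2A^2\max_kD_k]$.

By (F3) and the uniform continuity of $\beta$ on compact intervals, there is a constant $h>0$ with the following property. If $X$ is replaced by a continuous path that starts at $0$ and stays within $2h$ of it, then
\begin{equation}\label{eq:F}
\E_\beta\,\phi\big(\Gamma(x,\eps X'+\eps\beta(X''))(s)\big)
\end{equation}
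changes by at most $1/64$. The constant $h$ does not depend on $\eps$, because $\phi$ is $1/\eps$-Lipschitz.

Let $J=2^L$ be the largest power of two not exceeding $\eps^{-n}\Lambda^{-(n+3)}$, so that $L\le C\Lambda$. Divide $[0,s]$ into $J$ equal slots, and let $\xi_j$ be the increment of $X$ over the $j$th slot. The oscillation of $X$ on a slot is at most
\[
C\,\frac{M\eps+1}{J}\le CM\eps^{n+1}\Lambda^{n+3}=C\Lambda^{-2n}.
\]
Apply Lemma \ref{lem:tree} with $d=n+1$. Then $\lambda\le C\Lambda^{3/2}$. For large $M$, the oscillation is at most $h$, and
\begin{equation}\label{eq:small}
\|\lambda\xi_j\|_{\ell^1}\le1/2 .
\end{equation}

For $S\in(\R^{n+1})^J$, let $F_x(S)$ be the value of \eqref{eq:F} when $X$ is the linear interpolation of $0,S_1,\dots,S_J$ at the endpoints of the slots. Let $\tilde F_x$ be its smoothed version from Lemma \ref{lem:tree}. By the choice of $h$,
\begin{equation}\label{eq:sm}
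\big|\E\phi(Z(s))-\E\tilde F_{Z(0)}(\xi_1,\dots,\xi_J)\big|\le1/32 .
\end{equation}

\emph{Step 4: Moment matching.} Let $Y_j$ be the state at the end of slot $j$, and set $q=L+7$. The numbers
\[
\E\big[(\lambda\xi_j)^\alpha\mathbf 1_{Y_j=l}\mid Y_{j-1}=k\big],\qquad k,l\in\V,\ \ |\alpha|\le q,
\]
lie in $[-1,1]$ and depend only on the broadcast in slot $j$. Put two broadcasts in the same class if, for all $j,k,l,\alpha$, these numbers lie in the same cell of a grid of mesh
\[
\gamma=\big(64JN(q+1)^{n+1}\big)^{-1}.
\]
The logarithm of the number of classes is at most
\[
JN^2(q+1)^{n+1}\log(3/\gamma)\le CJ\Lambda^{n+2}\le C\eps^{-n}/\Lambda .
\]
For large $M$, this is less than $K/16$.

Fix an initial law and two broadcasts in the same class. Pass from one to the other by exchanging one slot at a time, and consider the exchange of slot $j$. Condition on $Z(0)$ and on the path of $Y$ before that slot. Given $Y_j$, the later increments are independent of $\xi_j$. Averaging over them, we can write the conditional expectation of $\tilde F_{Z(0)}$ as
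\[
\sum_{l\in\V}\E\big[\Psi_l(\xi_j)\mathbf 1_{Y_j=l}\mid Y_{j-1}\big].
\]
The functions $\Psi_l$ do not depend on the broadcast in slot $j$. By Lemma \ref{lem:tree}, each is a power series in $\lambda\xi_j$ with coefficients bounded by one. By \eqref{eq:small}, its terms of degree greater than $q$ sum to at most $2^{-q}$ in absolute value. The exchange therefore changes $\E\tilde F_{Z(0)}$ by at most
\[
N(q+1)^{n+1}\gamma+2\cdot2^{-q}=\frac1{32J}.
\]
All $J$ exchanges together change it by at most $1/32$.

Finally, pair a class of initial laws with a class of broadcasts. There are fewer than $\exp(K/8)$ such pairs. Within one pair, $\E\phi(Z(s))$ varies by at most $4/32$: one term comes from Step 2, two from \eqref{eq:sm}, and one from the exchanges. The classes do not depend on $\phi$, so this is the cover required in Step 1.
\end{proof}

Propositions \ref{prop:up} and \ref{prop:low} determine the exponent in Problem \ref{p2} for convex polytopes.

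\begin{theorem}\label{thm:rate}
Let $\Ob\subset\R^n$ be a convex polytope, and fix $N\ge2$ and $t_f>0$. For all sufficiently large $M$,
\[
\frac{M^{-1/(n+1)}}{16\log^3M}\le\mathrm{err}(M)\le CM^{-1/(n+1)} .
\]
\end{theorem}

For comparison, suppose that there is one state and that position feedback is allowed. Given $\nu$, set
\[
g(x)=\int\frac{\exp(-M|x-z|/D_1)}{\int_\Omega\exp(-M|x'-z|/D_1)\,dx'}\,\nu(dz).
\]
For large $M$, the denominator is at least $cM^{-n}$, so $W_1(g,\nu)\le C/M$. The field $D_1\nabla g/g$ has speed at most $M$, and it stabilizes $g$ exponentially \cite[Sec.~IV-A]{ekkb}. Given enough time, accuracy $\eps$ thus requires a speed $O(\eps^{-1})$ with position feedback. Without it, the required speed on a convex polytope is $\eps^{-(n+1)}$ in the worst case, up to logarithmic factors, since Proposition \ref{prop:low} is uniform in time.

\section{Stabilizing Desired Distributions}\label{sec:stab}

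Repeating a single cycle solves Problem \ref{p3}. The input uses no measurement, so the swarm recovers from any disturbance of its distribution without the disturbance being detected.

\begin{theorem}\label{thm:stab}
Let $\Omega$ be $C^{1,1}$ or convex. Let $\ff\in L^1(\Omega)^N$ be a probability density such that $f_1=0$ and $\{k:f_k\ne0\}$ is directly served. For all $\eps\in(0,1)$ and $\omega>0$, there is a bounded periodic broadcast, with $\vv_k=0$ for $k\ne1$, such that
\[
\|\mu(t)-\ff\|\le\eps+4\exp(-\omega t)
\]
for all initial laws and all $t\ge0$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:cycle} with $\theta=\eps/4$, $\eta=\theta^2$ and some $\tau\le\theta/\omega$, and repeat the broadcast periodically. By \eqref{eq:c1},
\[
\|\mu(j\tau)-\ff\|\le2(1-\theta)^j+\theta .
\]
For $j\tau\le t\le(j+1)\tau$, inequality \eqref{eq:c2} then gives the bound $2(1-\theta)^j+4\theta$. It remains to note that $(1-\theta)^j\le2(1-\theta)^{j+1}\le2\exp(-\theta t/\tau)$.
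\end{proof}

\section{CONCLUSION}\label{sec:conc}

On bounded $C^{1,1}$ or convex domains, a swarm of reflected switching diffusions can be given an arbitrary spatial density without position feedback, provided that it has at least two states. One spare state is necessary and sufficient for assigning the densities of the other states approximately. On convex polytopes, the loss of position information raises the worst-case speed needed for accuracy $\eps$ from $O(\eps^{-1})$ to $\eps^{-(n+1)}$, up to logarithms.

Two quantitative questions remain. We have not removed the logarithmic gap in Theorem \ref{thm:rate}. Our lower bound also relies on the Lipschitz property (F3), so it does not decide whether curved walls allow a better exponent.

\begin{thebibliography}{99}

\bibitem{alabau} F. Alabau-Boussouira, P. Cannarsa, and C. Urbani. Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker-Planck equation. arXiv:2303.04465, 2023.

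\bibitem{atw} M. Arnaudon, A. Thalmaier, and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.}, 130:223--233, 2006.

\bibitem{bass} R. F. Bass and P. Hsu. Some potential theory for reflecting Brownian motion in H\"older and Lipschitz domains. \emph{Ann. Probab.}, 19:486--508, 1991.

\bibitem{breiten} T. Breiten, K. Kunisch, and L. Pfeiffer. Control strategies for the Fokker-Planck equation. arXiv:1707.07510, 2017.

\bibitem{daipra} P. Dai Pra. A stochastic control approach to reciprocal diffusion processes. \emph{Appl. Math. Optim.}, 23:313--329, 1991.

\bibitem{daskalakis} C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. \emph{Probab. Theory Related Fields}, 162:679--705, 2015.

\bibitem{duprez} M. Duprez and P. Lissy. Bilinear local controllability to the trajectories of the Fokker-Planck equation with a localized control. arXiv:1909.02831, 2019.

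\bibitem{dupuis} P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.}, 35:31--62, 1991.

\bibitem{dwork} C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. In \emph{Proc. ACM Symp. Theory of Computing}, pages 715--724, 2010.

\bibitem{ekb} K. Elamvazhuthi, H. Kuiper, and S. Berman. PDE-based optimization for stochastic mapping and coverage strategies using robotic ensembles. \emph{Automatica}, 95:356--367, 2018.

\bibitem{ekkb} K. Elamvazhuthi, H. Kuiper, M. Kawski, and S. Berman. Bilinear controllability of a class of advection-diffusion-reaction systems. arXiv:1711.01696, 2017.

\bibitem{mahadev} A. V. Mahadev, D. Krupke, J.-M. Reinhardt, S. P. Fekete, and A. T. Becker. Collecting a swarm in a grid environment using shared, global inputs. In \emph{Proc. IEEE Conf. Automation Science and Engineering}, 2016.

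\bibitem{margulis} G. A. Margulis. \emph{Discrete Subgroups of Semisimple Lie Groups}. Springer, 1991.

\bibitem{milutinovic} D. Milutinovi\'c and P. Lima. Modeling and optimal centralized control of a large-size robotic population. \emph{IEEE Trans. Robot.}, 22:1280--1285, 2006.

\bibitem{porretta} A. Porretta. On the planning problem for the mean field games system. \emph{Dyn. Games Appl.}, 4:231--256, 2014.

\bibitem{saisho} Y. Saisho. Stochastic differential equations for multi-dimensional domain with reflecting boundary. \emph{Probab. Theory Related Fields}, 74:455--477, 1987.

\bibitem{shahrokhi2} S. Shahrokhi et al. Algorithms for shaping a particle swarm with a shared control input using boundary interaction. arXiv:1609.01830, 2016.

\bibitem{shahrokhi1} S. Shahrokhi et al. Steering a particle swarm using global inputs and swarm statistics. arXiv:1706.02162, 2017.

\bibitem{sinigaglia} C. Sinigaglia, A. Manzoni, and F. Braghin. Density control of large-scale particles swarm through PDE-constrained optimization. arXiv:2104.06373, 2021.

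\bibitem{tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.}, 9:163--177, 1979.

\bibitem{thibault} L. Thibault. Sweeping process with regular and nonregular sets. \emph{J. Differential Equations}, 193:1--26, 2003.

\end{thebibliography}
\end{document}
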